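# A short proof of an error bound for quantile estimates in imperfect simulation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler and Krzyżak (2017) estimate a quantile of the outcome of a technical system by Monte Carlo, combining a surrogate of an imperfect simulation model with a kernel estimate of the conditional density of its residuals. Their main theorem bounds the error with probability at least $1-1/\log n$, where $n$ is the number of real experiments. Besides conditions on the parameters of the estimate, it assumes that the conditional density is Hölder continuous and that the distribution function of the outcome increases by a prescribed amount on both sides of the quantile. We give a short proof of this theorem, with unchanged assumptions and constants. In place of an analysis of the $L_1$ error of the density estimate, it uses lower bounds on the probabilities of two half-lines.

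*AMS classification:* Primary 62G05; secondary 62G30.

*Key words and phrases:* Efron–Stein inequality, imperfect models, local averaging, quantile estimation, surrogate models.

## 1 Introduction

Experiments with a technical system are expensive, and computer models of it are inexact. Let the $\mathbb R^d$-valued random variable $X$ be the input of such a system, let the real random variable $Y$ be its outcome, and let $\bar m(X)$ be the prediction of a computer model. For $\alpha\in(0,1)$ one wants to estimate
$$q_{Y,\alpha}=\min\{y\in\mathbb R: G_Y(y)\ge\alpha\},\qquad\text{where } G_Y(y)=\mathbf P\{Y\le y\},$$
from a few observations of $(X,Y)$, some runs of the model, and many further copies of $X$.

Kohler and Krzyżak (2017) proposed to estimate both $\bar m$ and the conditional density of the residual $\bar\epsilon=Y-\bar m(X)$ given $X$, to simulate from the fitted model, and to take an empirical quantile. Their Theorem 1 is a nonasymptotic error bound for this estimate. It requires a Hölder continuous conditional density, sufficient growth of $G_Y$ near the quantile, and the conditions on the kernel and the parameters recalled in Section 3. We refer throughout to the preprint of November 16, 2017, which contains the only earlier argument for the theorem that we have seen. Related methods are surveyed in Kersting and Kohler (2020).

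That argument bounds the expected $L_1$ error of the conditional density estimate. It combines this bound with Scheffé's lemma, a lemma on shifted kernels, the Dvoretzky–Kiefer–Wolfowitz inequality and a second treatment of the surrogate error in $L_2$, and it ends with Markov's inequality. As written, this last step bounds the probability of an error above $e_n$ by $3/4+2/N_n^2$, in the notation of Section 3. To reach $1/\log n$ in this way one would multiply $\epsilon_n$, $\delta_n$ and $\eta_n$ in the hypotheses by $\log n$. The stated hypotheses do not provide this, since $G_Y$ may be flat beyond distance $e_n$ from the quantile.

In this article we prove the theorem exactly as stated. An empirical quantile lies in a given interval as soon as two half-lines contain enough sample points. The probability of a half-line under the fitted model is an integrated local average of numbers in $[0,1]$, so its mean and variance are easy to bound. The surrogate error enters only once, as a displacement of the sample points. Beyond elementary facts, we quote only the inequalities of Hoeffding and of Efron and Stein.

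Several ingredients have precedents. The reduction to two values of the distribution function, the truncation and the Hölder estimate of the bias occur in Kohler and Krzyżak (2017). Cheng and Chu (1996) estimate distribution functions and quantiles through kernel estimates of conditional distributions. Portier, Truquet and Yamane (2023) show for nearest neighbor resampling that integration over the input gives a variance of order $1/n$, assuming among other things a design density bounded above and below. Delyon and Portier (2014) apply the Efron–Stein inequality to kernel estimates of integrals.

Bounds on integrated weights like our Lemma 1 go back to Stone (1977) and Devroye and Krzyżak (1989); see also Györfi et al. (2002). Our proof of that lemma borrows the counting argument for the Caro–Wei bound (cf. Alon and Spencer (2016)) and the overlapping balls of Blichfeldt (1929). What makes these tools suffice for the stated theorem is Lemma 2, which shows that the hypotheses already force the bandwidth for the residuals to be small and the sample size to be large.

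Our notation is as follows. $S_R(x)$ is the closed Euclidean ball of radius $R$ around $x$, $I_A$ is the indicator of a set $A$, $\mu$ is the distribution of $X$, and $\log$ is the natural logarithm. We use the conventions $0/0=0$ and $\inf\emptyset=\min\emptyset=\infty$.

Section 2 recalls the estimate, Section 3 states the theorem, and Section 4 contains the proof.

## 2 Definition of the estimate

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, let $\bar m:\mathbb R^d\to\mathbb R$ be measurable, and let $n,L_n,N_n\in\mathbb N$. The real data are $(X_1,Y_1),\dots,(X_n,Y_n)$. A surrogate $\hat m$ of $\bar m$ is computed from the model runs
$$(X_{n+1},\bar m(X_{n+1})),\dots,(X_{n+L_n},\bar m(X_{n+L_n})).$$
Kohler and Krzyżak (2017) use a truncated smoothing spline. Here $\hat m$ may be any measurable estimate that depends on these runs only. We write $\mathcal D_n$ for the real data together with the runs.

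Given bandwidths $h_n,H_n>0$ and a density $K$ on $\mathbb R$, let $\nu(x)$ be the number of $i\le n$ with $X_i\in S_{H_n}(x)$. The weights of the naive kernel and the conditional density estimate are
$$W_i(x)=\frac{I_{S_{H_n}(x)}(X_i)}{\nu(x)},\qquad \hat g(y,x)=\sum_{i=1}^n \frac{W_i(x)}{h_n}\,K\Big(\frac{y-\hat\epsilon_i}{h_n}\Big),\tag{1}$$
where $\hat\epsilon_i=Y_i-\hat m(X_i)$.

Write $X_j'=X_{n+L_n+j}$. Let $U_1,\dots,U_{N_n}$ be uniform on $(0,1)$, independent of each other and of everything else. The simulated outcomes are
$$\hat Y_j=\hat m(X_j')+\inf\Big\{y\in\mathbb R:\int_{-\infty}^y\hat g(z,X_j')\,dz\ge U_j\Big\}\qquad(j=1,\dots,N_n).$$
This is the definition in Section 5.1 of Kohler and Krzyżak (2017). The corresponding display in their Section 2 omits the summand $\hat m(X_j')$, although the text before it includes this summand. The quantile estimate is
$$\hat q_{\hat Y,N_n,\alpha}=\min\{y\in\mathbb R:\hat G(y)\ge\alpha\},\qquad\text{where }\hat G(y)=\frac1{N_n}\sum_{j=1}^{N_n}I_{\{\hat Y_j\le y\}}.$$

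## 3 Main result

Up to abbreviations and the free choice of $\hat m$, the following is Theorem 1 of Kohler and Krzyżak (2017).

**Theorem 1.** *In the setting of Section 2, let $g:\mathbb R\times\mathbb R^d\to\mathbb R$ be measurable and such that $g(\cdot,X)$ is a conditional density of $\bar\epsilon=Y-\bar m(X)$ given $X$. Suppose that for some $C_1,C_2>0$ and $r,s\in(0,1]$, and for all values of the arguments,*

*(A1)* $\quad|g(y,x_1)-g(y,x_2)|\le C_1\|x_1-x_2\|^r$,

*(A2)* $\quad|g(y_1,x)-g(y_2,x)|\le C_2|y_1-y_2|^s$.

*Let the density $K$ be bounded, symmetric and nonincreasing on $[0,\infty)$, with $\kappa=\int K(z)|z|^s\,dz<\infty$. Let $\gamma_n>0$, and suppose that $2\sqrt d\,\gamma_n\ge H_n$ and $N_n^2\ge8\log n$. Let $a_n\le b_n$ be real measurable functions on $\mathbb R^d$. Abbreviate*
$$B=[-\gamma_n,\gamma_n]^d,\qquad M=\Big(\frac{4\sqrt d\,\gamma_n}{H_n}\Big)^d,\qquad A=\int_B(b_n-a_n)\,d\mu,\qquad \Delta=|\hat m-\bar m|,$$
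$$\tau=\mu(B^c)+\int_B\int_{[a_n(x),b_n(x)]^c}g(y,x)\,dy\,\mu(dx),$$
$$c_1=\max\Big\{1,\ \sqrt{2(4\sqrt d)^d\textstyle\int K^2},\ (4\sqrt d)^d,\ \kappa\Big\},$$
*and put*
$$\epsilon_n=4\,\mathbf E\int\Delta^2\,d\mu,\qquad \eta_n=4\mu(B^c)+\frac{4M}{n},$$
$$\delta_n=\frac{8K(0)M}{h_n}\,\mathbf E\int\Delta\,d\mu+8c_1\Bigg(\sqrt{\frac{A\gamma_n^d}{nH_n^dh_n}}+\frac{4\gamma_n^d}{nH_n^d}+4A\,(C_1H_n^r+C_2h_n^s)\Bigg)+8\tau .$$
*If $\alpha\in(0,1)$ and $e_n>0$ satisfy*
$$G_Y(q_{Y,\alpha}+e_n-\epsilon_n^{1/3})-G_Y(q_{Y,\alpha})>\epsilon_n^{1/3}+\sqrt{\frac{\log N_n}{N_n}}+\delta_n+\eta_n\tag{2}$$
*and*
$$G_Y(q_{Y,\alpha})-G_Y(q_{Y,\alpha}-e_n+\epsilon_n^{1/3})>\epsilon_n^{1/3}+\sqrt{\frac{\log N_n}{N_n}}+\delta_n+\eta_n,\tag{3}$$
*then*
$$\mathbf P\Big\{|\hat q_{\hat Y,N_n,\alpha}-q_{Y,\alpha}|>(\log n)\,e_n\Big\}\le\frac1{\log n}.$$

**Remark 1.** The terms $\epsilon_n$ and $\eta_n$ are not needed. Write $q=q_{Y,\alpha}$ and $\zeta=\sqrt{(\log N_n)/N_n}$. Of (2) and (3) we use only the consequence
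$$\min\{G_Y(q+e_n)-G_Y(q),\ G_Y(q)-G_Y(q-e_n)\}>\delta_n+\zeta.\tag{4}$$
With
$$\ell=\frac{h_n}{\int K^2}\qquad\text{and}\qquad t=\frac{10}{3}(\log n-1)\,\ell,$$
we will deduce from (4) and the other assumptions that $t\le(\log n-1)e_n$ and
$$\mathbf P\big\{|\hat q_{\hat Y,N_n,\alpha}-q|>e_n+t\big\}\le\frac1{\log n}.\tag{5}$$

**Remark 2.** The variant with the factor $\log n$ in the hypothesis, mentioned in the introduction, follows as well. Suppose that $n\ge3$ and that (4) holds with $(\log n)\delta_n$ in place of $\delta_n$. By Lemma 2 below, $G_Y$ increases by at most $(\log n-1)\delta_n$ on any interval of length $t$. So (4) holds with $e_n-t$ in place of $e_n$, and in particular $e_n-t>0$. Now (5) gives $\mathbf P\{|\hat q_{\hat Y,N_n,\alpha}-q|>e_n\}\le1/\log n$.

## 4 Proofs

We work under the assumptions of Theorem 1, with (4) in place of (2) and (3). We drop the index $n$ from $h_n,H_n,N_n,\delta_n,a_n,b_n$. The two results we quote are the following.

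*Efron–Stein inequality* (Boucheron, Lugosi and Massart (2013), Theorem 3.1). Let $V,V_1,\dots,V_n$ be square integrable functions of $n$ independent random variables, where $V_i$ does not depend on the $i$-th variable. Then $\operatorname{Var}V\le\sum_{i=1}^n\mathbf E(V-V_i)^2$.

*Hoeffding's inequality* (Hoeffding (1963)). In $N$ independent repetitions of a trial, the relative frequency of an event falls short of its probability by more than $\zeta$ with probability at most $\exp(-2N\zeta^2)$.

### 4.1 The integrated weights

Let $w_i=\int_BW_i\,d\mu$ be the total weight of the $i$-th observation.

**Lemma 1.** *We have $M\ge2$ and*
$$\int_B\mathbf P\{\nu(x)=0\}\,\mu(dx)\le\frac{2M}n,\qquad \mathbf E\{w_i|X_i\}\le\frac{2M}{n},\qquad\sum_{i=1}^n\mathbf Ew_i^2\le\frac{4M^{9/10}}n .$$

**Proof.** Put $p(x)=\mu(S_H(x))$. We claim that every Borel set $T$ contained in a ball of radius $vH/2$ satisfies
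$$\int_T\frac{d\mu}{p}\le2\Big(1+\frac{\sqrt3}{2}v\Big)^d.\tag{6}$$
Mark those $X_j$, $j\in\mathbb N$, which lie in $T$ and have distance more than $H$ from each of $X_1,\dots,X_{j-1}$. The expected number of marked points is $\sum_{j\ge1}\int_T(1-p)^{j-1}d\mu$, which is the left-hand side of (6).

No point $z$ is within $H/\sqrt3$ of three marked points $x_1,x_2,x_3$, for otherwise
$$3H^2<\sum_{i<j}\|x_i-x_j\|^2\le3\sum_{i}\|x_i-z\|^2\le3H^2 .$$
So the balls of radius $H/\sqrt3$ around the marked points cover no point more than twice. They all lie in one ball of radius $vH/2+H/\sqrt3$, and comparing volumes proves (6).

Let $u=2\sqrt d\,\gamma_n/H\ge1$, so that $M=(2u)^d\ge2$ and $B\subseteq S_{uH/2}(0)$. By (6), $\int_Bd\mu/p\le2M$. This gives the first bound, because $\mathbf P\{\nu(x)=0\}=(1-p(x))^n\le1/(np(x))$.

Next, $1+\frac{\sqrt3}2v\le(2v)^{9/10}$ for $1\le v\le2$. Indeed, the right-hand side is concave, and at the endpoints $1+\sqrt3/2<1.86605<2^{9/10}$ and $1+\sqrt3<3<4^{9/10}$. Hence (6) with $v=\min\{u,2\}$ yields
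$$\phi(z):=\int_{B\cap S_H(z)}\frac{d\mu}p\le2M^{9/10}\qquad(z\in\mathbb R^d).$$
Moreover $\mathbf E\phi(X_i)\le1$ by Fubini's theorem.

Given $X_i$, the weight $W_i(x)$ vanishes for $x\notin S_H(X_i)$. For the other $x$ it equals $1/(1+\beta)$, where $\beta$ is binomial with parameters $n-1$ and $p(x)$. Shifting the index in the binomial sum shows
$$\mathbf E\frac1{1+\beta}\le\frac1{np(x)},\qquad\mathbf E\frac1{(1+\beta)^2}\le\mathbf E\frac2{(1+\beta)(2+\beta)}\le\frac2{(np(x))^2}.$$
Integrating over $x\in B$, with Minkowski's inequality for the second moment, we obtain
$$\mathbf E\{w_i|X_i\}\le\frac{\phi(X_i)}n,\qquad\mathbf E\{w_i^2|X_i\}\le\frac{2\phi(X_i)^2}{n^2}\le\frac{4M^{9/10}}{n^2}\,\phi(X_i).$$
The remaining two bounds follow. $\square$

### 4.2 Consequences of the assumptions

Put $\omega=C_1H^r+\kappa C_2h^s$. The definition of $c_1$ and the inequality $\int K^2\le K(0)$ give
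$$\delta\ge\frac{8M}\ell\,\mathbf E\int\Delta\,d\mu+8\sqrt{\frac{2AM}{n\ell}}+\frac{32M}n+32A\omega+8\tau.\tag{7}$$
The two increments in (4) add up to at most one, so $\delta<1/2$.

**Lemma 2.** *$Y$ has a density bounded by $3\delta/(10\ell)$. Furthermore*
$$\ell\le\frac3{10}\,e_n\qquad\text{and}\qquad\frac Mn\le\frac{\delta^3}{400}.$$

**Proof.** Consider only those $x$ for which $g(\cdot,x)$ is a density; they have full $\mu$-measure. Let $g^*$ be the supremum of $g(y,x)$ over these $x$ and all $y$.

Let $Z,Z'$ be independent with density $K$, and let $\lambda=5/\delta\ge1$. By the Cauchy–Schwarz inequality, the density of $\lambda h(Z-Z')$ is at most $1/(\lambda\ell)$. So (A2) gives
$$g(y,x)\le\mathbf E\,g\big(y+\lambda h(Z-Z'),x\big)+C_2(\lambda h)^s\,\mathbf E|Z-Z'|^s\le\frac1{\lambda\ell}+2\lambda\omega .$$
In particular $g^*<\infty$. The definition of $\tau$ and (7) give $Ag^*\ge1-\tau\ge15/16$. Therefore
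$$2\lambda\omega\le\frac{32A\omega}{15}\,\lambda g^*\le\frac{\delta\lambda}{15}\,g^*=\frac{g^*}3 .$$
The last two displays yield $g^*\le3\delta/(10\ell)$.

The density $\int g(y-\bar m(x),x)\,\mu(dx)$ of $Y$ is bounded by $g^*$. Thus (4) implies $\delta<e_ng^*$, whence $\ell\le3e_n/10$. Finally $A/\ell\ge15/(16g^*\ell)\ge25/(8\delta)$, and by (7)
$$\delta^2\ge128\,\frac A\ell\,\frac Mn\ge\frac{400M}{n\delta}.\qquad\square$$

### 4.3 Proof of Theorem 1

By Lemma 2 we have $n\ge6400$, so $\log n>4$, and $0<t\le(\log n-1)e_n$. It therefore suffices to prove (5).

Let $\bar\epsilon_i=Y_i-\bar m(X_i)$. For a half-line $J\subseteq\mathbb R$ put
$$f_i(x)=\int I_J(\bar m(x)+\bar\epsilon_i+hz)\,K(z)\,dz\in[0,1],\qquad Q(J)=\int_B\sum_{i=1}^nW_i(x)f_i(x)\,\mu(dx).$$
If the surrogate were exact, $Q(J)$ would be the conditional probability of simulating an input in $B$ and an outcome in $J$.

*First step: the mean of $Q(J)$.* Let $Z$ have density $K$ and be independent of the data. Given $X_1,\dots,X_n$, the density of $\bar\epsilon_i+hZ$ at $y$ is $\int g(y-hz,X_i)K(z)\,dz$. If $\|X_i-x\|\le H$, this is at least $g(y,x)-\omega$ by (A1) and (A2), and so
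$$\mathbf E\{f_i(x)|X_1,\dots,X_n\}\ge\psi(x)-(b(x)-a(x))\,\omega,\qquad\psi(x):=\int_{a(x)}^{b(x)}I_J(\bar m(x)+y)\,g(y,x)\,dy .$$
Here $\psi\le1$ holds $\mu$-almost everywhere, and $\int_B\psi\,d\mu\ge\mathbf P\{Y\in J\}-\tau$. The weights $W_i(x)$ sum to one unless $\nu(x)=0$, in which case they vanish. Lemma 1 and (7) now give
$$\mathbf EQ(J)\ge\mathbf P\{Y\in J\}-\tau-\frac{2M}n-A\omega\ge\mathbf P\{Y\in J\}-\frac\delta8.\tag{8}$$

*Second step: the variance of $Q(J)$.* Deleting one of $k$ numbers in $[0,1]$ changes their average by at most $1/k$, an empty average being zero. Hence deleting the observation $(X_i,Y_i)$ changes $Q(J)$ by at most $w_i$. By the Efron–Stein inequality and Lemma 1, $\operatorname{Var}Q(J)\le4M^{9/10}/n$. Chebyshev's inequality and Lemma 2 yield
$$\mathbf P\Big\{Q(J)<\mathbf EQ(J)-\frac\delta2\Big\}\le\frac{16M^{9/10}}{n\delta^2}\le\frac{16\,\delta^{7/10}}{400^{9/10}\,n^{1/10}}\le\frac1{5\log n}.\tag{9}$$
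The last inequality uses $\delta^{7/10}<5/8$, $400^{9/10}>200$ and $\log n\le4n^{1/10}$.

*Third step: the surrogate.* By (1), given $\mathcal D_n$ and an input $X_1'=x$ with $\nu(x)>0$, the outcome $\hat Y_1$ is distributed as $\hat m(x)+\hat\epsilon_i+hZ$, with $i$ drawn according to the weights $W_i(x)$. This point is within $\Delta(x)+\Delta(X_i)$ of $\bar m(x)+\bar\epsilon_i+hZ$.

The enlarged half-line $J_t=J+[-t,t]$ satisfies $I_{J_t}(y')\ge I_J(y)-|y'-y|/t$ for all $y,y'\in\mathbb R$. So for every $J$,
$$\mathbf P\{\hat Y_1\in J_t|\mathcal D_n\}\ge Q(J)-\frac Rt,\qquad R:=\int\Delta\,d\mu+\sum_{i=1}^nw_i\,\Delta(X_i).\tag{10}$$
Since $\hat m$ is independent of the real data, Lemma 1 and (7) give
$$\mathbf ER\le(1+2M)\,\mathbf E\int\Delta\,d\mu\le\frac{5M}2\cdot\frac{\ell\delta}{8M}=\frac5{16}\,\ell\delta .$$
By Markov's inequality,
$$\mathbf P\Big\{\frac Rt>\frac{3\delta}8\Big\}\le\frac{5\ell}{6t}=\frac1{4(\log n-1)}\le\frac1{3\log n}.\tag{11}$$

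*Fourth step: the Monte Carlo sample.* Take $J^+=(-\infty,q+e_n]$ and $J^-=(q-e_n,\infty)$. As $Y$ has a density, $G_Y(q)=\alpha$, and (4) reads
$$\mathbf P\{Y\in J^+\}>\alpha+\delta+\zeta,\qquad\mathbf P\{Y\in J^-\}>1-\alpha+\delta+\zeta .$$
Exclude the event in (9) for $J^+$ and for $J^-$, and the event in (11). Since $\delta/8+\delta/2+3\delta/8=\delta$, we then get from (8) and (10)
$$\mathbf P\{\hat Y_1\in J_t^+|\mathcal D_n\}>\alpha+\zeta,\qquad\mathbf P\{\hat Y_1\in J_t^-|\mathcal D_n\}>1-\alpha+\zeta .$$

Given $\mathcal D_n$, the $\hat Y_j$ are independent and identically distributed. By Hoeffding's inequality, the relative frequencies of $J_t^+$ and $J_t^-$ exceed $\alpha$ and $1-\alpha$ respectively, except with conditional probability at most $2\exp(-2N\zeta^2)=2/N^2\le1/(4\log n)$. When both do,
$$\hat G(q-e_n-t)<\alpha<\hat G(q+e_n+t),$$
and so $|\hat q_{\hat Y,N_n,\alpha}-q|\le e_n+t$. The exceptional events have total probability at most
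$$\Big(\frac25+\frac13+\frac14\Big)\frac1{\log n}<\frac1{\log n}.$$
This proves (5), and with it Theorem 1. $\square$

## References

[1] Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th edition. Wiley, Hoboken.

[2] Blichfeldt, H. F. (1929). The minimum value of quadratic forms, and the closest packing of spheres. *Mathematische Annalen*, **101**, pp. 605–608.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, Oxford.

[4] Cheng, P. E. and Chu, C. K. (1996). Kernel estimation of distribution functions and quantiles with missing data. *Statistica Sinica*, **6**, pp. 63–78.

[5] Delyon, B. and Portier, F. (2014). Integral approximation by kernel smoothing. arXiv:1409.0733.

[6] Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*, **23**, pp. 71–82.

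[7] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

[8] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, pp. 13–30.

[9] Kersting, S. and Kohler, M. (2020). Uncertainty quantification in case of imperfect models: a review. arXiv:2012.09449.

[10] Kohler, M. and Krzyżak, A. (2017). Estimating quantiles in imperfect simulation models using conditional density estimation. Preprint, Technische Universität Darmstadt, November 16, 2017.

[11] Portier, F., Truquet, L. and Yamane, I. (2023). Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969.

[12] Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, **5**, pp. 595–645.
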